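# Learning Hidden Conversion Funnels of Bounded Depth with Arbitrarily Many Latent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that sends sequential promotions sees how a consumer responds, but not who she is or how close she is to buying. We study how to maximize conversions in this setting. Consumers follow an unknown, time-homogeneous hidden funnel with $A$ actions, $Y$ responses and a horizon of $T$ days. The funnel may have any number of latent states, even infinitely many, and we assume neither observability nor identifiability. We require that a consumer change latent state at most $d$ times. We write $m$ for the number of response profiles in the population, counted at resolution $T^{-1/2}$. We prove that, on the paths that typically occur, the likelihoods of all depth-$d$ funnels lie close to one linear space of dimension $m^{d+1}\,\mathrm{polylog}(T)$, for fixed $d,A,Y$ and accuracy. Consequently, an optimistic algorithm has regret $m^{O(d)}(dAY\log 2TN)^{O(dAY)}\sqrt N$ over $N$ consumers. Thompson sampling satisfies the same bound on average under any prior on this class. For $d\ge3$ and fixed $Y\ge4$, a lower bound shows that the $\sqrt N$ rate and the orders of the exponents of $m$ and $\log T$ are optimal. The guarantees are statistical, and we do not claim computational efficiency.

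*Key words:* sequential marketing, hidden state, consumer heterogeneity, Thompson sampling, regret

## 1. Introduction

Two consumers who have received and opened the same emails can be in very different situations. One may be about to subscribe, while the other lost interest a week ago. Marketing has long described this by a funnel of unobserved stages, such as awareness, interest and consideration. Each consumer passes through few stages. However, consumers differ in how quickly they advance and in what advances them, so a model of the whole population needs a very large number of latent states.

Iyengar and Singal (2024) study how to learn an email policy for such a population. They set the latent stage aside because learning under partial observability is much harder, and treat counts of emails received, opened and clicked as a Markov state. Their algorithm, MFABL, converges when this state is correct. Their experiments also show what is at stake when it is not: MFABL's performance ratio falls from 0.64 to 0.22 under their coarsest state. They identify misspecification and the construction of the state space as remaining challenges.

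We ask whether the firm can instead compete with the best *history-dependent* policy in the hidden funnel itself. General results are discouraging. Learning a partially observable Markov decision process (POMDP) can take a number of episodes exponential in the horizon. Known guarantees for hidden consumer types that need no separation or observability condition have an exponent that grows with the number of types.

We show that funnels escape both problems because they are shallow. The cost of learning is governed by how many times one consumer changes state and by how many distinct ways consumers respond. The number of latent states plays no further role.

### 1.1. Our Approach and Contributions

**Model.** In §2, we define hidden funnels of *depth* $d$ and *response diversity* $m$. Heterogeneity in the rates of advancing, lapsing, converting and quitting is unrestricted and does not affect $m$. Latent states may be indistinguishable from one another.

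**Structure.** Fix a true funnel of depth at most $d$ and diversity at most $m$. Theorem 1 gives a set of paths that has high probability under every policy. On that set, the likelihood ratios of all depth-$d$ funnels are uniformly close to a single linear space. For fixed $d,A,Y$, its dimension is $m^{d+1}$ times a polylogarithm of the horizon and the inverse accuracy.

**Decisions.** Theorem 2 converts this structure into the regret bound
$$C(d,A,Y)\;m^{3(d+1)/2}\,(\log 2TN)^{3(2d+1)A(Y+1)+1}\,\sqrt N .$$
It holds in the worst case for optimistic maximum likelihood, and on average over the prior for Thompson sampling.

**Limits.** Let $d\ge3$, $Y\ge4$ and $r=\lfloor(d-1)/2\rfloor$. For $T$ and $N$ above explicit thresholds, Theorem 3 shows that every algorithm has regret at least
$$c(d,A)\;m^{r/2}(\log T)^{r(A-1)/2}\sqrt N$$
on some funnel in the class.

### 1.2. Related Literature

**Conversion Funnel Modeling.** Netzer et al. (2008) and Abhishek et al. (2012) estimate hidden Markov models of consumer progress. Iyengar and Singal (2024) learn online with an observed state. We give online guarantees with a hidden state.

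**Learning under Partial Observability.** Krishnamurthy et al. (2016) prove a lower bound exponential in the horizon. Positive results typically assume that observations reveal the belief over states (Liu et al. 2022, Golowich et al. 2022), or that states are disclosed afterwards (Lee et al. 2023). Their bounds grow at least polynomially with the horizon and the number of states.

**Latent MDPs.** The closest results concern a hidden type that stays fixed during an episode (Kwon et al. 2021). Kwon et al. (2022) treat latent bandits, with an exponent equal to the smaller of the horizon and the number of types. Kwon et al. (2024) treat general latent MDPs without separation, with an exponent linear in the number of types. Chen et al. (2024) assume separation. Zhou et al. (2023) obtain regret logarithmic in the horizon when the type is revealed after each episode.

To our knowledge, ours is the first $\sqrt N$ bound for such models that is polylogarithmic in the horizon and at most polynomial in the number of types, without any of these assumptions. It also lets the hidden state change. In exchange, our exponent grows with $A$ and $Y$, so earlier bounds can be better when these are large.

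**Techniques.** The optimistic algorithm and its $\ell_1$ potential analysis follow Liu et al. (2022). The transfer to Thompson sampling is due to Russo and Van Roy (2014). Polynomial approximation of mixture likelihoods appears in Ghosal and van der Vaart (2001), and in localized form in Han et al. (2018). We also use the maximum-likelihood sum of Shtarkov (1987), the spanners of Awerbuch and Kleinberg (2008), and the change of measure of Auer et al. (2002). Our contributions are the linearization, which holds across unobserved state changes and under all adaptive policies at once, and the lower-bound construction.

**Outline.** We set up the problem in §2. The algorithms and their guarantees are in §3, and the lower bound is in §4. We conclude in §5. The E-Companion contains the proofs.

## 2. Consumer Behavior Model and Hidden Funnel Optimization

### 2.1. Model for Consumer Behavior: The Hidden Funnel

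**Actions and Responses.** On each of at most $T$ days, the firm chooses an action $a\in\mathbb A$ and observes a response $y\in\mathbb Y$. Let $A=|\mathbb A|\ge2$ and $Y=|\mathbb Y|\ge2$. The responses include $c$ (convert) and $q$ (quit), either of which ends the interaction.

**Latent States.** The consumer's state lies in a finite or countable set. It starts from a distribution $\lambda$ and is never observed.

**Transitions.** Suppose she is in state $h$ and receives action $a$.

- With probability $s_h(a)$, she *stays* in $h$ and responds according to a distribution $p_h(\cdot\mid a)$. We call $p_h$ the *response profile* of $h$.
- With probability $J(h',y\mid h,a)$, she *moves* to $h'$ and responds $y$.

These probabilities sum to one and do not depend on the day. Converting and quitting count as moves.

**Assumption 1 (Bounded Depth).** *No sequence of more than $d$ moves has positive probability, whatever the actions.*

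**Response Diversity.** A funnel has diversity at most $m$ if there are *centers* $\xi^1,\dots,\xi^m\in[0,1]^{\mathbb A\times\mathbb Y}$ such that every state $h$ has a center $g$ with
$$\max_{a,y}\Big|\sqrt{p_h(y\mid a)}-\xi^g_{ay}\Big|\le T^{-1/2}.\tag{1}$$
The diversity is at most the number of distinct profiles, and it never exceeds $\lceil\sqrt T\rceil^{AY}$. It places no restriction on $\lambda$, $s$ or $J$. We write $\mathfrak F(d,m)$ for the funnels of depth at most $d$ and diversity at most $m$.

**Example 1 (Count States).** Suppose the only moves are converting and quitting. The posterior over an active consumer's state then depends only on how often each action–response pair has occurred. The count state of Iyengar and Singal (2024), without bucketing, is therefore exactly Markov, although it takes on the order of $T^{A(Y-2)}$ values.

One more hidden move destroys this property. Suppose an unaware consumer becomes interested after an introductory email, but is permanently put off if a hard sell comes first. The two orders then give the same counts and different futures.

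### 2.2. Online Optimization for the Hidden Funnel

A *path* $w$ is a sequence of at most $T$ action–response pairs, with $c$ or $q$ allowed only in the last position. The *law* of a funnel assigns to $w$ the probability $P(w)$ of its responses when its actions are applied. Let $\mathcal P_d$ be the closure of the set of laws of funnels of depth at most $d$, with no restriction on diversity. This is a compact set.

A *policy* $\pi$ maps the observed history to the next action or to a decision to stop. Set $\pi(w)=1$ if $w$ is a complete path consistent with $\pi$, and $\pi(w)=0$ otherwise. Then $\sum_w\pi(w)P(w)=1$. The conversion probability is
$$V(\pi,P)=\sum_w\pi(w)P(w)\,\mathbf 1\{w\text{ ends in }c\}.$$

The firm faces $N$ consumers, one after another, who independently follow an unknown funnel with law $P_*$. It chooses $\pi_n$ from a nonempty class $\Pi$, possibly at random, and observes the path $w_n$. Unless stated otherwise, $\Pi$ contains all policies. With $v^*=\max_{\pi\in\Pi}V(\pi,P_*)$, the *regret* is
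$$R_N=\mathbb E\sum_{n=1}^N\big(v^*-V(\pi_n,P_*)\big).$$
When $v^*>0$, the performance ratio of Iyengar and Singal (2024) equals $1-R_N/(Nv^*)$.

## 3. Learning a Hidden Funnel

### 3.1. Motivation: Shallow Funnels Are Nearly Linear

A linear bandit is learnable because all its actions are informative about the same few numbers. We show that the same holds for policies in a shallow funnel. For an accuracy $\zeta\in(0,1)$, define
$$F=(2d+1)A(Y+1),\qquad \Gamma=\big(Y(T+1)\big)^F,\qquad \Lambda=\lceil4\ln(\Gamma/\zeta)\rceil,$$
$$D=m^{d+1}(4AY)^{2d}(101\Lambda^2)^F.\tag{2}$$

**Theorem 1 (Linearization).** *Let $P_*$ be the law of a funnel in $\mathfrak F(d,m)$. There are a set $G$ of paths, on which $P_*>0$, and a linear space $\mathcal L$ of functions on $G$, of dimension at most $D$, with the following properties.*

*(a) For every policy $\pi$, we have $\sum_{w\notin G}\pi(w)P_*(w)\le2\zeta$.*

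*(b) Every $P\in\mathcal P_d$ satisfies $P/P_*\le e^\Lambda$ on $G$, and there is an $f_P\in\mathcal L$ with*
$$\max_{w\in G}\Big|\frac{P(w)}{P_*(w)}-f_P(w)\Big|\le\zeta .$$

*Proof Sketch.* Cut a path on the days when the true consumer moves and on the days when a consumer in the candidate funnel moves. This leaves at most $2d+1$ pieces. After normalization, the candidate's likelihood on each piece is a product of bump functions of single parameters. If an action occurs $n$ times in the piece, its bumps have width about $n^{-1/2}$, and they typically lie within a few widths of zero or of a true center. Only $\log T$ widths matter, and polynomials of logarithmic degree approximate all bumps of one width. Summing over latent states and move days is linear, so it adds no dimensions. The formal proof is in §EC.1. ∎

The theorem also bounds how many states are ever needed to explain such a population.

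**Corollary 1 (Compression).** *For every funnel in $\mathfrak F(d,m)$, there is a funnel of depth at most $d$ with at most $2(D+1)(AY)^d$ latent states whose path distribution is within total variation distance $4\zeta$ of the original under every policy.*

### 3.2. The Algorithms

The set $G$ and the space $\mathcal L$ depend on the unknown truth. Likelihood-based algorithms benefit from them without knowing them. Take $\zeta=1/(5N^3)$ in (2), let $\beta=3\Lambda D$, and define
$$\mathcal C_n=\Big\{P\in\mathcal P_d:\ \prod_{i<n}P(w_i)\ \ge\ e^{-\beta}\max_{P'\in\mathcal P_d}\prod_{i<n}P'(w_i)\Big\}.$$

> **Algorithm 1 (Optimistic Maximum Likelihood).** For $n=1,\dots,N$:
> 1. Choose $(\pi_n,P_n)$ to maximize $V(\pi,P)$ over $\Pi\times\mathcal C_n$.
> 2. Apply $\pi_n$ to consumer $n$ and record $w_n$.

> **Algorithm 2 (Thompson Sampling).** Given a prior over funnels, for $n=1,\dots,N$:
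> 1. Draw a law $P_n$ from the posterior.
> 2. Apply a policy $\pi_n\in\Pi$ that maximizes $V(\cdot,P_n)$ and record $w_n$.

### 3.3. Properties of the Algorithms

**Theorem 2 (Regret).** *Let $\Lambda$ and $D$ be as in (2) with $\zeta=1/(5N^3)$.*

*(a) For every funnel in $\mathfrak F(d,m)$, Algorithm 1 satisfies*
$$R_N\le11\,\Lambda\,D^{3/2}\sqrt N .$$

*(b) If the true funnel is drawn from a prior supported on $\mathfrak F(d,m)$, then Algorithm 2 with that prior satisfies the same bound, with the regret averaged over the prior.*

*Proof Sketch.* Theorem 1 bounds the covering number of the likelihood ratios. Hence $\mathcal C_n$ contains the truth, and each of its members predicts well under the policies already used. Regret arises only when the selected model predicts poorly under the new policy. In a space of dimension $D$, the sum of squares of such errors is polynomial in $D$. The formal proof is in §EC.2. ∎

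**Unrestricted Heterogeneity.** Since $m\le\lceil\sqrt T\rceil^{AY}$ always, bounded depth alone gives regret $\mathrm{poly}(T,\log N)\sqrt N$ for fixed $d,A,Y$.

**Drip Campaigns.** Suppose the firm uses a fixed email sequence for each consumer and competes with the best such sequence. It can then merge all nonterminal responses, which gives $Y=3$ and $m=1$. The regret is $\mathrm{polylog}(TN)\sqrt N$ for fixed $d$ and $A$, however much the response profiles differ.

**Latent MDPs.** The proof uses only that the payoff is a function of the path with values in $[0,1]$. Consider a time-homogeneous latent MDP with $M$ types and total reward in $[0,1]$. Treat the pair (visible state, action) as the action, and the pair (next state, reward) as the response. Add a dummy first action that reveals the initial visible state, and let $\Pi$ consist of the policies that report the visible state correctly. This is a funnel with $d=0$ and $m\le M$. For fixed finite sets of visible states, actions and rewards, the regret is $M^{3/2}\,\mathrm{polylog}(TN)\sqrt N$. The types need not be separated or ever revealed.

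## 4. The Cost of Depth and Diversity

The powers of $m$ and $\log T$ in Theorem 2 are necessary. For $d\ge3$, define
$$r=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad \ell=\Big\lfloor\log_2\frac{T}{rA}\Big\rfloor,\qquad K=(\ell/4)^{r(A-1)}.$$

**Theorem 3 (Lower Bound).** *Let $d\ge3$, $A\ge2$ and $Y\ge4$. Suppose that*
$$T\ge\max\{2rA,\ 8rm^2\ln(4r)\},\qquad K\ge8,\qquad N\ge64^{r(A-1)}m^rK.$$
*For every algorithm, there is a finite funnel in $\mathfrak F(d,m)$ on which*
$$R_N\ge\tfrac1{48}\sqrt{m^rKN}.$$

*Proof Sketch.* Responses in the first $r$ stages identify one of $m^r$ consumer segments. In each of the next $r$ stages, each email type has an ideal number of repetitions, which is one of $\ell$ powers of two. We mix two lapse rates for each stage and email type so that the lift in conversions is small unless nearly all these numbers are about right. The firm thus faces a bandit with effectively $K$ arms in every segment. The formal proof is in §EC.3. ∎

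Fix $Y$, and let $N$ be at most polynomial in $T$ and in the range of Theorem 3. Up to factors depending only on $d$ and $A$, the minimax regret is then
$$m^{\Theta(d)}\,(\log T)^{\Theta(dA)}\sqrt N .$$

## 5. Concluding Remarks

A firm does not need a Markov summary of the consumer, nor a way to identify her stage, in order to learn at the bandit rate. When the funnel has bounded depth and the action and response sets are fixed, the cost is polynomial in response diversity and polylogarithmic in the length of the campaign.

Several limitations remain. Both algorithms search over funnels and plan under partial observability, and we give no efficient implementation. Our constants are far too large to be informative at the 14-day horizon studied by Iyengar and Singal (2024). The upper and lower exponents agree only in order, and we have not shown that the exponent must grow with $Y$. Finally, our results do not explain why the pathwise variant of MFABL is empirically robust to a misspecified state. Theorem 1 suggests a direction here: its features are sums, over ways of cutting a path, of functions of email counts, and a scalable algorithm might be built on a subset of them.

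---

# E-Companion

## EC.1. Proof of Theorem 1

### EC.1.1. Notation

A *word* $x$ is a sequence of action–response pairs. Let $n_{ay}(x)$ count the occurrences of $(a,y)$, and let $n_a(x)=\sum_yn_{ay}(x)$. Define
$$\widehat P(x)=\prod_{a,y:\ n_{ay}>0}(n_{ay}/n_a)^{n_{ay}}.$$
Deleting a set $S$ of days from a path $w$ leaves $|S|+1$ consecutive *pieces*, some possibly empty. Let $\widehat P_S(w)$ be the product of $\widehat P$ over these pieces, and put
$$\widehat P_{\max}(w)=\max_{|S|\le2d}\widehat P_S(w)>0.$$

For integers $0\le j\le n$, define the entire functions
$$\varphi_{n,j}(u)=(nu^2/j)^je^{\,j-nu^2}\quad(j\ge1),\qquad \varphi_{n,0}(u)=e^{-nu^2}.$$
We set $\varphi_{n,j}(\infty)=0$ for $n\ge1$, and $\varphi_{0,0}(\infty)=1$.

Let $\chi_h(x)$ be the probability that a consumer in state $h$ stays there throughout $x$ and gives its responses, when its actions are applied. Then
$$\chi_h(x)=\widehat P(x)\prod_a\Big[\varphi_{n_a,0}\big(\sqrt{-\ln s_h(a)}\big)\prod_y\varphi_{n_a,n_{ay}}\big(\sqrt{p_h(y\mid a)}\big)\Big].\tag{EC.1}$$
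Indeed, the first factor in brackets is $s_h(a)^{n_a}$. The exponentials in the other factors cancel because $\sum_y\big(n_{ay}-n_ap_h(y\mid a)\big)=0$.

### EC.1.2. Supporting Lemmas

**Lemma EC.1.** *For $u\ge0$,*
$$0\le\varphi_{n,j}(u)\le\exp\big(-(u\sqrt n-\sqrt j)^2\big).\tag{EC.2}$$
*Moreover, for each $\xi\in[0,1]$, there are bounded functions $b^\xi_k$ on $[0,\infty]$, for $1\le k\le101\Lambda^2$, with the following property. If $0\le j\le n\le T$ and $|\sqrt j-\xi\sqrt n|\le\sqrt\Lambda$, then $\varphi_{n,j}$ is within $e^{-\Lambda}$ of their span, uniformly on $[0,\infty]$.*

**Proof.** Inequality (EC.2) is immediate if $j=0$ or $u=0$. Otherwise, $\ln z\le z-1$ gives
$$\ln\varphi_{n,j}(u)\le2\sqrt j\,(u\sqrt n-\sqrt j)+j-nu^2=-(u\sqrt n-\sqrt j)^2.$$

Put $\rho_i=2\sqrt{\Lambda/2^i}$. Take the constant function together with
$$(u-\xi)^k\,\mathbf 1\{|u-\xi|\le\rho_i\},\qquad 0\le k<100\Lambda,\quad 0\le i\le\log_2T.$$
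Since $\Lambda\ge1+\log_2T$, there are at most $101\Lambda^2$ of these. We pad the list with zero functions.

The constant function handles $n=0$. Now suppose $2^i\le n<2^{i+1}$. If $|u-\xi|>\rho_i$, then $|u\sqrt n-\sqrt j|\ge\sqrt\Lambda$, so $\varphi_{n,j}(u)\le e^{-\Lambda}$ by (EC.2).

For complex $z$ with $|z-\xi|\le2\rho_i$, we have
$$|\varphi_{n,j}(z)|=\varphi_{n,j}(|z|)\,e^{2n(\operatorname{Im}z)^2}\le e^{64\Lambda}.$$
By Cauchy's estimates, the Taylor polynomial at $\xi$ of degree $100\Lambda-1$ has error at most $2^{1-100\Lambda}e^{64\Lambda}\le e^{-\Lambda}$ on $|u-\xi|\le\rho_i$. We use this polynomial on that interval and zero elsewhere. ∎

Let $G$ be the set of paths $w$ that satisfy the following two conditions.

**(G1)** $P_*(w)\ge(\zeta/\Gamma)\,\widehat P_{\max}(w)$.

**(G2)** There are a set $U$ of at most $d$ days, and a center $g_i$ for the $i$th piece left by deleting $U$, such that every contiguous subword $x$ of that piece satisfies
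$$\Big|\sqrt{n_{ay}(x)}-\xi^{g_i}_{ay}\sqrt{n_a(x)}\Big|\le\sqrt\Lambda\quad\text{for all }a,y.$$

**Lemma EC.2.** *Under $P_*$ and any policy, each of (G1) and (G2) fails with probability at most $\zeta$.*

**Proof.** *Condition (G1).* Fix a path length, a set $S$ of at most $2d$ days, and the table of counts $(n_{ay})$ of every piece. The number of choices is at most
$$(T+1)^{1+2d+(2d+1)AY}\le(T+1)^F.$$
Consider a fictitious consumer who responds uniformly on the days in $S$, and with the table's empirical frequencies on each piece (arbitrarily for actions of count zero). A path with the fixed data has response probability $Y^{-|S|}\widehat P_S(w)$ for this consumer. Hence the sum of $\pi(w)\widehat P_S(w)$ over such paths is at most $Y^{2d}$.

Summing over the choices gives $\sum_w\pi(w)\widehat P_{\max}(w)\le\Gamma$. The paths that violate (G1) therefore have total probability at most $\zeta$.

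*Condition (G2).* Fix an interval of days. Condition on the history and on the true latent state $h$ at its start. Call a word $x$ *atypical* if, for some $a,y$,
$$\Big(\sqrt{n_{ay}(x)}-\sqrt{n_a(x)\,p_h(y\mid a)}\Big)^2>\ln(\Gamma/\zeta).$$
By (EC.1) and (EC.2), such a word has $\chi_h(x)\le(\zeta/\Gamma)\widehat P(x)$. By the counting argument above, $\widehat P(x)$ sums to at most $(T+1)^{AY}$ over the words that the policy can produce on this interval.

The probability that the consumer stays throughout the interval and produces an atypical word is thus at most $(\zeta/\Gamma)(T+1)^{AY}$. There are at most $T^2$ intervals, and $F\ge AY+2$. So with probability at least $1-\zeta$, this happens on no interval.

On that event, let $U$ be the true move days, and let $g_i$ be the center assigned by (1) to the state occupied on piece $i$. The deviation in (G2) is then at most $\sqrt{\ln(\Gamma/\zeta)}+1\le\sqrt\Lambda$. ∎

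### EC.1.3. Proof of Theorem 1

Lemma EC.2 gives part (a), and (G1) gives $P_*>0$ on $G$.

For each $w\in G$, fix witnesses $U(w)$ and $g(w)$ for (G2), padding $g(w)$ to a vector in $\{1,\dots,m\}^{d+1}$. Consider any candidate funnel $(\lambda,s,p,J)$ of depth at most $d$, with law $P$. For a fixed $\mathcal L$, both conclusions of (b) are preserved under limits, so it suffices to treat such laws.

**Step 1: Decompose by move days.** Write $P(w)=\sum_{|M|\le d}P(w,M)$, where $M$ is the set of days on which the candidate consumer moves. There are at most $(T+1)^d$ terms. Put $S=M\cup U(w)$.

The *pattern* $\kappa$ of $(w,M)$ has one entry for each day in $S$, in order. The entry records that day's action–response pair, and whether the day lies in $M$ only, in $U(w)$ only, or in both. The pattern does not record the dates. The number of patterns is at most
$$\sum_{j\le2d}(3AY)^j\le(4AY)^{2d}.$$

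For a latent sequence $\mathbf h=(h_0,\dots,h_{|M|})$, let $\nu_\kappa(\mathbf h)$ be the product of the following factors:

- the initial probability $\lambda(h_0)$;
- $J(h_i,y\mid h_{i-1},a)$ for the $i$th day of $M$, where $(a,y)$ is that day's pair;
- $s_h(a)p_h(y\mid a)$ for each day of $U(w)\setminus M$, where $h$ is the state occupied on that day.

This product depends on $(w,M)$ only through $\kappa$. Dropping the factors of the third kind and summing backwards shows that $\sum_{\mathbf h}\nu_\kappa(\mathbf h)\le1$.

Applying (EC.1) to each piece left by deleting $S$ gives
$$P(w,M)=\widehat P_S(w)\sum_{\mathbf h}\nu_\kappa(\mathbf h)\prod_e\varphi_e\big(u_e(\mathbf h)\big).\tag{EC.3}$$
Here $e$ ranges over at most $F$ triples, each consisting of a piece, an action, and either a response or the label "stay". The argument $u_e(\mathbf h)$ is $\sqrt{p_h(y\mid a)}$ or $\sqrt{-\ln s_h(a)}$, for the state $h$ occupied on that piece. Which coordinate of $\mathbf h$ this is depends only on $\kappa$ and $e$. The function $\varphi_e$ depends on the counts of the piece, but not on the candidate funnel.

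All the $\varphi_e$ take values in $[0,1]$. Hence (G1) yields
$$P(w)/P_*(w)\le(T+1)^d\,\Gamma/\zeta\le e^\Lambda.$$

**Step 2: Approximate each factor.** Each piece left by deleting $S$ is a contiguous subword of a piece left by deleting $U(w)$, and $\kappa$ determines the index $i$ of the latter. Put $\xi_e=\xi^{g_i}_{ay}$ for a response factor and $\xi_e=0$ for a stay factor. Thus $\xi_e$ depends only on $(\kappa,g(w),e)$.

By (G2) and Lemma EC.1, there are coefficients, independent of the candidate funnel, such that
$$\widetilde\varphi_e=\sum_k\gamma_{e,k}(w,M)\,b_k^{\xi_e}$$
is uniformly within $e^{-\Lambda}$ of $\varphi_e$. Replace each $\varphi_e$ by $\widetilde\varphi_e$ in (EC.3), sum over $M$, and call the result $\widetilde P(w)$.

Each product changes by at most $(1+e^{-\Lambda})^F-1\le2Fe^{-\Lambda}$. Using (G1) and $2F(T+1)^d\le\Gamma$, we obtain
$$|P(w)-\widetilde P(w)|\le\frac{\Gamma^2e^{-\Lambda}}{\zeta}P_*(w)\le\zeta P_*(w).$$

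**Step 3: Separate the funnel from the path.** Expanding the products over multi-indices $\mathbf k=(k_e)$ gives
$$\widetilde P(w)=\sum_{\kappa,g,\mathbf k}\Phi_{\kappa,g,\mathbf k}\,\Psi_{\kappa,g,\mathbf k}(w),$$
where
$$\Phi_{\kappa,g,\mathbf k}=\sum_{\mathbf h}\nu_\kappa(\mathbf h)\prod_eb_{k_e}^{\xi_e}\big(u_e(\mathbf h)\big),$$
$$\Psi_{\kappa,g,\mathbf k}(w)=\mathbf 1\{g(w)=g\}\sum_{M:\ (w,M)\text{ has pattern }\kappa}\widehat P_{M\cup U(w)}(w)\prod_e\gamma_{e,k_e}(w,M).$$
The series for $\Phi$ converges absolutely because the functions $b^\xi_k$ are bounded.

The numbers $\Phi$ do not depend on $w$, and the functions $\Psi$ do not depend on the candidate funnel. There are at most $(4AY)^{2d}\,m^{d+1}(101\Lambda^2)^F=D$ indices. Let $\mathcal L$ be the span of the functions $\Psi/P_*$, and take $f_P=\widetilde P/P_*$. ∎

### EC.1.4. Proof of Corollary 1

Consider the tree whose nodes are the words of length at most $d$. It has at most $2(AY)^d$ nodes. Label the root by a draw from $\lambda$. If a node has label $h$, label its child $(a,y)$ by a draw proportional to $J(\cdot,y\mid h,a)$, and delete that child if this measure is zero.

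Each labeled tree $\tau$ defines a funnel. A node inherits from its label the stay probabilities, the profile, and the probability of moving with each response. A move under $(a,y)$ leads to the child $(a,y)$. By Assumption 1, nodes at depth $d$ never move. A path enters each node at most once, so drawing the labels in advance does not change its distribution. Thus $P_*=\mathbb E\,P_\tau$.

Choose $f_{P_\tau}$ as in Theorem 1. By Carathéodory's theorem, $\mathbb Ef_{P_\tau}$ is a convex combination of at most $D+1$ of these functions. Let $P'$ be the law of the corresponding mixture of tree funnels.

On $G$, both $P'/P_*$ and the constant $1$ are within $\zeta$ of $\mathbb Ef_{P_\tau}$. With Theorem 1(a), this gives $\sum_w\pi(w)\big(P_*(w)-P'(w)\big)_+\le4\zeta$ for every $\pi$. ∎

## EC.2. Proof of Theorem 2

Throughout, $\zeta=1/(5N^3)$. Let $t_i(P)$ be the total variation distance between the path distributions of $P$ and $P_*$ under $\pi_i$. Then $|V(\pi_i,P)-V(\pi_i,P_*)|\le t_i(P)$.

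### EC.2.1. Primer on Standard Tools

We use four classical facts.

1. *Ville's inequality.* A nonnegative supermartingale that starts at 1 ever exceeds $z$ with probability at most $1/z$.
2. *Volume bound.* A ball of radius $R$ in a normed space of dimension at most $D$ has a $\zeta$-net of size at most $(1+2R/\zeta)^D$.
3. *Hellinger bound.* Distributions $\mu,\mu'$ at total variation distance $t$ satisfy $\sum\sqrt{\mu\mu'}\le1-t^2/2$.
4. *John's theorem.* For each seminorm on a space of dimension at most $D$, there is a positive semidefinite $Q$ with $x^\top Qx\le\|x\|^2\le D\,x^\top Qx$.

### EC.2.2. Supporting Lemmas

**Lemma EC.3.** *Fix a true funnel in $\mathfrak F(d,m)$ and any adaptive choice of policies. With probability at least $1-3/N$, for all $n\le N$,*
$$P_*\in\mathcal C_n\qquad\text{and}\qquad\sum_{i<n}t_i(P)^2\le4\beta\ \text{ for all }P\in\mathcal C_n.$$

**Proof.** Every $f_P$ has supremum norm at most $2e^\Lambda$. Take a $\zeta$-net of that ball in $\mathcal L$, add $3\zeta$ to each element, and extend it by zero outside $G$. This gives at most $(5e^\Lambda/\zeta)^D\le e^{2\Lambda D}$ functions. For each $P\in\mathcal P_d$, one of them, say $b$, satisfies
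$$P/P_*+\zeta\le b\le P/P_*+5\zeta\quad\text{on }G.\tag{EC.4}$$
Discard the functions that satisfy (EC.4) for no $P$.

Let $\mathbb E_i$ denote expectation over $w_i$, given the past and $\pi_i$. Put $B_i(b)=\mathbb E_i\sqrt{b(w_i)}>0$. By (EC.4) and the Hellinger bound,
$$\mathbb E_i\,b(w_i)\le1+5\zeta,\qquad B_i(b)\le1-\tfrac12t_i(P)^2+\sqrt{5\zeta}.\tag{EC.5}$$

Apply Ville's inequality at level $Ne^{2\Lambda D}$ to the processes $\prod_ib(w_i)/(1+5\zeta)$ and $\prod_i\sqrt{b(w_i)}/B_i(b)$. Note that $\beta\ge2\Lambda D+\ln N+1$. By a union bound, with probability at least $1-2/N$, for all $b$ and $n$,
$$\sum_{i<n}\ln b(w_i)\le\beta,\qquad\sum_{i<n}\Big(\tfrac12\ln b(w_i)-\ln B_i(b)\Big)\le\beta.\tag{EC.6}$$
In addition, all $N$ paths lie in $G$, except with probability at most $2N\zeta\le1/N$. Assume both events.

By (EC.4) and the first part of (EC.6), no law in $\mathcal P_d$ has log-likelihood more than $\beta$ above that of $P_*$. Hence $P_*\in\mathcal C_n$.

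If $P\in\mathcal C_n$, then its function $b$ satisfies $\sum_{i<n}\ln b(w_i)\ge-\beta$. The second part of (EC.6) then gives $\sum_{i<n}-\ln B_i(b)\le3\beta/2$. Using $-\ln B\ge1-B$, (EC.5) and $\sqrt{5\zeta}\le1/N$, we obtain
$$\sum_{i<n}t_i(P)^2\le3\beta+2\le4\beta.\qquad∎$$

**Lemma EC.4.** *Let $x_1,\dots,x_N$ be vectors and $\|\cdot\|_1,\dots,\|\cdot\|_N$ be seminorms on a space of dimension at most $D$. Suppose that $\|x_n\|_i\le3$ for all $i,n$, and that $\sum_{i<n}\|x_n\|_i^2\le b_0$ for all $n$. Then*
$$\sum_n\|x_n\|_n^2\le D^2(D+b_0+9)\ln(1+9N).$$

**Proof.** Restrict to the span of the $x_n$, and assume its dimension $D'$ is positive. Among the $x_n$, choose a basis with the largest absolute determinant. By Cramer's rule, every $x_n$ has coordinates in $[-1,1]$ in this basis.

In these coordinates, let $Q_i$ be given by John's theorem for $\|\cdot\|_i$. The basis vectors have seminorm at most 3, so $\operatorname{tr}Q_i\le9D'$. Put $W_n=I+\sum_{i\le n}Q_i$. Then $x_n^\top W_nx_n\le D+b_0+9$, and therefore
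$$\|x_n\|_n^2\le D\,x_n^\top Q_nx_n\le D\,(D+b_0+9)\operatorname{tr}(W_n^{-1}Q_n).$$
Applying $1-z\le-\ln z$ to the eigenvalues of $W_n^{-1}W_{n-1}$ gives
$$\operatorname{tr}(W_n^{-1}Q_n)\le\ln\det W_n-\ln\det W_{n-1}.$$
The sum telescopes to $\ln\det W_N$, which is at most $D\ln(1+9N)$ by the trace bound. ∎

### EC.2.3. Proof of Theorem 2

Fix the true funnel and work on the event of Lemma EC.3. On $\mathcal L$, define the seminorms
$$\|x\|_i=\sum_{w\in G}\pi_i(w)P_*(w)\,|x(w)|.$$
Let $x_n=f_{P_n}-f_{P_*}$ if $P_n\in\mathcal C_n$, and let $x_n=0$ otherwise.

In the first case, $x_n$ is within $2\zeta$ of $P_n/P_*-1$ on $G$. Hence
$$\|x_n\|_i\le2t_i(P_n)+2\zeta,\qquad t_i(P_n)\le\|x_n\|_i+4\zeta.$$
The second inequality uses $t_i(P_n)=\sum_w\pi_i(w)\big(P_*(w)-P_n(w)\big)_+$ and Theorem 1(a).

It follows that $\|x_n\|_i\le3$ and
$$\sum_{i<n}\|x_n\|_i^2\le32\beta+8N\zeta^2\le99\Lambda D.$$
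Since $\Lambda\ge\max\{9,\ln(1+9N)\}$, Lemma EC.4 gives $\sum_n\|x_n\|_n^2\le101\Lambda^2D^3$. By the Cauchy–Schwarz inequality,
$$\sum_{n:\ P_n\in\mathcal C_n}t_n(P_n)\le\sqrt{101}\,\Lambda D^{3/2}\sqrt N+1.\tag{EC.7}$$

**Part (a).** Algorithm 1 always has $P_n\in\mathcal C_n$. When $P_*\in\mathcal C_n$, optimism gives
$$v^*\le V(\pi_n,P_n)\le V(\pi_n,P_*)+t_n(P_n).$$
The failure event of Lemma EC.3 contributes at most 3 to $R_N$. So $R_N$ is at most the right side of (EC.7) plus 3.

**Part (b).** Given the past, $P_n$ and $P_*$ have the same distribution. This has two consequences. First, $\mathbb Ev^*=\mathbb EV(\pi_n,P_n)$, so the averaged regret is at most $\sum_n\mathbb E\,t_n(P_n)$. Second, because $\mathcal C_n$ is determined by the past,
$$\Pr(P_n\notin\mathcal C_n)=\Pr(P_*\notin\mathcal C_n)\le3/N.$$
The consumers with $P_n\notin\mathcal C_n$ thus contribute at most 3 in expectation, and the failure event contributes at most 3 more.

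In both cases, the regret is at most $\sqrt{101}\,\Lambda D^{3/2}\sqrt N+7\le11\Lambda D^{3/2}\sqrt N$. ∎

## EC.3. Proof of Theorem 3

Let $B=A-1$ and $\eta=\frac1{12}\sqrt{m^rK/N}$. The condition on $N$ gives $8^{rB}\eta\le1/12$.

**Construction.** One action is the *offer*, and the other $B$ are ordinary emails. We use only the responses ignore, open, $c$ and $q$.

Each consumer draws a segment $g\in\{1,\dots,m\}^r$ and a vector $\omega\in\{1,2\}^{r\times B}$, independently and uniformly. Let $\operatorname{sgn}(\omega)=\prod_{i,b}(-1)^{\omega_{ib}-1}$. Her latent state consists of $(g,\omega)$, a stage in $\{1,\dots,2r\}$, and a flag that is either *attentive* or *lapsed*. She starts attentive in stage 1.

The unknown parameters are numbers $L_{ib}(g)\in\{1,2,4,\dots,2^{\ell-1}\}$. The dynamics are as follows.

- In stage $i\le r$, an ordinary email causes no move and is opened with probability $g_i/m$. Otherwise it is ignored.
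- In stage $r+i$, an ordinary email $b$ is always opened. It makes an attentive consumer lapse with probability $1-2^{-\omega_{ib}/L_{ib}(g)}$.
- Before stage $2r$, the offer is ignored and advances the stage by one, leaving the flag unchanged.
- In stage $2r$, the offer ends the path. She converts with probability $\frac12$ if lapsed, and with probability $\frac12+8^{rB}\eta\operatorname{sgn}(\omega)$ if attentive. Otherwise she quits.

A path has at most $2r+1\le d$ moves. Only $m$ response profiles are needed, one for each opening probability $1/m,\dots,1$. The funnel therefore lies in $\mathfrak F(d,m)$.

**Conversion Probability.** Responses before the last offer depend on neither $\omega$, the flag, nor $L$. Suppose a path in segment $g$ reaches the last offer after $n_{ib}$ emails of type $b$ in stage $r+i$. Averaging over $\omega$ and the flag, its conversion probability is $\frac12+\eta f_{L(g)}(\mathbf n)$, where
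$$f_L(\mathbf n)=\prod_{i,b}4\big(2^{-n_{ib}/L_{ib}}-4^{-n_{ib}/L_{ib}}\big)\in[0,1].$$
We have $f_L(L)=1$. The sum $\sum_{j=0}^{\ell-1}\big(2^{-n/2^j}-2^{-n/2^{j-1}}\big)$ telescopes to at most 1. Hence, for uniformly random $L$ and every fixed $\mathbf n$,
$$\mathbb E_L\,f_L(\mathbf n)\le(4/\ell)^{rB}=1/K.\tag{EC.8}$$
A path that does not reach the last offer cannot convert, and we set $f_L=0$ for it.

**Optimal Value.** Consider a firm that knows $L$. It sends $\lceil2m^2\ln(4r)\rceil$ ordinary emails in each of the first $r$ stages, and estimates $g_i$ by rounding $m$ times the fraction opened. By Hoeffding's inequality, each estimate is wrong with probability at most $1/(2r)$. It then uses the counts $\mathbf n=L(\widehat g)$ and makes the last offer.

By the assumptions on $T$ and the definition of $\ell$, each half of this plan takes at most $T/2$ days. Since $\widehat g=g$ with probability at least $1/2$, and $f_L\ge0$ always,
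$$v^*\ge\tfrac12+\tfrac\eta2.\tag{EC.9}$$

**Value of Any Algorithm.** Draw all the $L_{ib}(g)$ independently and uniformly. We reveal each consumer's segment on arrival, which can only help the algorithm.

Fix a consumer index $n$ and a segment $g$, and condition on the parameters of all other segments. Write $L=L(g)$. Let $\mathbb P_L$ be the law of the data from the first $n-1$ consumers, together with the algorithm's randomness. Let $\mathbb P_0$ be the same law when consumers in segment $g$ convert at the last offer with probability exactly $\frac12$. The law $\mathbb P_0$ does not depend on $L$.

For $0\le x\le1/4$, the Kullback–Leibler divergence from a Bernoulli$(\frac12)$ to a Bernoulli$(\frac12+x)$ variable is $-\frac12\ln(1-4x^2)\le4x^2$. Each consumer belongs to segment $g$ with probability $m^{-r}$. The chain rule, the inequality $f_L^2\le f_L$ and (EC.8) therefore give
$$\mathbb E_L\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_L)\le\frac{4\eta^2N}{m^rK}=\frac1{36}.$$
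By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_L$ averages at most $\sqrt{1/72}<1/8$.

Let $\bar f_L\in[0,1]$ be the conditional mean of $f_L$ for consumer $n$, given the earlier data and given that she belongs to segment $g$. The conditional law of her email counts does not depend on $L$. By (EC.8), for every realization of the data, $\bar f_L$ averages at most $1/K\le1/8$ over $L$. Changing measure from $\mathbb P_0$ to $\mathbb P_L$ gives
$$\mathbb E_L\,\mathbb E_{\mathbb P_L}\,\bar f_L\le\tfrac18+\tfrac18=\tfrac14.$$

This holds for every $n$ and $g$. Averaged over the parameters, each consumer therefore converts with probability at most $\frac12+\frac\eta4$. Comparing with (EC.9), some choice of the parameters has
$$R_N\ge\frac{N\eta}4=\frac1{48}\sqrt{m^rKN}.\qquad∎$$
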